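# The Optimal Competitive Ratio for Age-of-Information Optimization with Energy Harvesting Sources on a Shared Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin, Su, and Chen showed that a single energy harvesting source can maximize a time-varying value of information freshness with the optimal competitive ratio $\ln\theta+1$, where $\theta$ bounds the spread of the marginal values. They left open the case of several sources on a shared channel. We treat this case in their epoch-based model, with divisible energy, concave values, finite batteries, and arbitrary energy arrivals. The channel is any convex, downward-closed constraint that the sources oversubscribe by at most a known factor $\kappa$. For every $\theta$ and $\kappa$, with the number of sources unrestricted, we determine the optimal competitive ratio $\Gamma(\theta,\kappa)$ by a min–max formula. A deterministic algorithm attains it, even with leaky batteries, and no randomized algorithm does better. The ratio equals $\ln\theta+1$ exactly when $\kappa\le\ln\theta+1$. For every finite $\kappa$, it is strictly below the ratio of Ma and Simchi-Levi for inventories that are never replenished. For a fixed number $N$ of sources, the guarantee is $\Gamma(\theta,N)$, which we prove optimal whenever $\ln\theta\ge N(2N-3)/(3N-1)$.**

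## I. Introduction

A monitoring system is useful only while its information is fresh. Freshness is commonly measured by the age of information (AoI), the time since the latest delivered update was generated. A sensor that lives on harvested energy must ration its updates. Energy spent now is unavailable when freshness matters more, while energy held back may be lost to battery overflow.

Lin, Su, and Chen [1] studied this trade-off without statistical assumptions. For one source whose marginal values lie in $[L,\theta L]$, they proved that the optimal competitive ratio is $\ln\theta+1$. They proposed multiple sources on a shared channel as an open direction.

Sharing adds a second scarce resource, since channel time cannot be stored. The best guarantees we know for a general $\theta$ concern sources that harvest nothing. With $N$ such sources, they are $\ln\theta+1$ if $N\le\ln\theta+1$ [2], and otherwise the number $\gamma(\theta)$ of Ma and Simchi-Levi [3], [2, Prop. 1]. This number is the unique root $\gamma>1$ of

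$$1-1/\gamma=e^{(\ln\theta)/\gamma-1}.\tag{1}$$

We measure contention by the *load* $\kappa$: the channel can always carry a $1/\kappa$ fraction of all the rate limits at once. Keeping the divisible energy and concave values of [1], we make the following contributions.

▷ In Sec. III, we formulate the multi-source problem. It allows convex interference constraints, values that are not separable across sources, leaky batteries, and arbitrary initial charges.

▷ In Sec. IV, we determine the optimal ratio $\Gamma(\theta,\kappa)$ over all systems of load at most $\kappa$, and we attain it with an algorithm named CR-Share. The optimal ratio of [1] is the case $\kappa=1$. That ratio survives, for any number of sources, if and only if $\kappa\le\ln\theta+1$.

▷ For $N$ sources, we obtain the ratio $\Gamma(\theta,N)<\gamma(\theta)$. This improves on [2], [3] for every $N>\ln\theta+1$, even without harvesting. It is optimal for the given $N$ when $\ln\theta\ge N(2N-3)/(3N-1)$. Sec. V compares the guarantees numerically.

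TABLE I: Closest results for divisible allocations.

| | Sources | Arrivals into finite storage | Values | Ratio |
|---|---|---|---|---|
| [1] | One | ✓ | Any $\theta$ | $\ln\theta+1$ |
| [2] | $N\le\ln\theta+1$ | ✗ | Any $\theta$ | $\ln\theta+1$ |
| [3] | Any | ✗ | Any $\theta$ | $\gamma(\theta)$ |
| [6] | Any | ✓ | $\theta=1$ | $e/(e-1)$ |
| This work | Any, load $\le\kappa$ | ✓ | Any $\theta$ | $\Gamma(\theta,\kappa)$ |

## II. Related Work

Most work on AoI with energy harvesting assumes stochastic arrivals, e.g., [14], [15]. We follow the adversarial model of [1], whose use of epochs comes from [16].

Without harvesting, our problem is online optimization under inventory constraints, which goes back to one-way trading [5]. For several inventories, Ma and Simchi-Levi [3] and Sun et al. [4] maximize the current value minus a price for the inventory consumed. Our algorithm uses this principle, and for $\kappa=\infty$ our price function is that of [3]. Lin et al. [2] obtain $\ln\theta+1$ for few inventories and $1/(1-e^{-1/(\ln\theta+1)})$ in general. The latter is at least $\gamma(\theta)$.

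Several papers allow replenishment. Feng et al. [8] and Kang et al. [9] preserve competitive ratios for large inventories when new stock cannot overflow. Yang et al. [10] allow capped budgets and give asymptotic ratios that depend on the budget parameters. The fractional multi-queue switch is a special case of our problem with $\theta=1$. Its optimal ratio for many queues is $e/(e-1)$ [6], [7].

Limited contention is known to help in unweighted allocation. Buchbinder et al. [11] exploit a degree bound by splitting requests equally, and Azar et al. [12] prove the matching lower bound. Our reserved channel shares are in this spirit, although a load bound does not limit how many sources contend. Our lower bound combines the random removal of vertices from [13], [12] with the rising prices of [5], as [3] also does. The new ingredients are the analysis by virtual batteries, the optimal mixture of reserved and priced channel access, and the staggered instance that matches this mixture.

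## III. System Model and Problem Formulation

### A. System Model

There are $N$ sources and $T$ epochs. As in [1], ages are reset between epochs. The value of freshness in epoch $t$ is therefore a function $g_t(v_t)$ of the energy allocation $v_t=(v_{i,t})_{i\in[N]}$.

**Energy Harvesting Systems.** Source $i$ starts with a charge $b_{i,0}\ge0$ and receives $\hat h_{i,t}\ge0$ in epoch $t$. If it has $e$ units left after transmitting, it carries $S_{i,t}(e)$ into the next epoch. We assume that $S_{i,t}$ is concave and nondecreasing, with $0\le S_{i,t}(e)\le e$. Such a map is 1-Lipschitz. An ideal battery has $S(e)=\min\{C,e\}$, and a leaky one has $S(e)=\min\{C,\eta e\}$ with $0\le\eta<1$.

**Shared Channel.** The finite rate limits $\beta_{i,t}\ge0$ define a box $B_t=\prod_i[0,\beta_{i,t}]$. The channel permits the allocations in a nonempty compact convex set $P_t\subseteq B_t$. This set is downward closed: $0\le v'\le v\in P_t$ implies $v'\in P_t$. An input has *load at most* $\kappa\in[1,\infty]$ if

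$$\rho\beta_t\in P_t\quad\text{for all }t,\qquad\text{where }\rho=1/\kappa.$$

For example, an airtime constraint $\sum_i a_{i,t}v_{i,t}\le A_t$ has load at most $\kappa$ if $\rho\sum_i a_{i,t}\beta_{i,t}\le A_t$. For time sharing among the independent sets of a conflict graph, the fractional chromatic number bounds the load. The choice $\kappa=\infty$ imposes no restriction.

**AoI Optimization.** Each $g_t$ is concave and continuously differentiable on $B_t$, with $g_t(0)=0$ and $L_i\le\partial_i g_t\le\theta L_i$ for constants $L_i>0$. Changing the energy unit of each source preserves all our assumptions, so we set $L_i=1$. We write $\ell=\ln\theta$.

### B. Problem Formulation

The multi-source problem is

$$\begin{aligned}\textsf{MAoI}\qquad\max\quad&\sum_{t=1}^T g_t(v_t)\\ \text{s.t.}\quad&v_t\in P_t,\qquad v_{i,t}\le b_{i,t-1}+\hat h_{i,t},\\ &b_{i,t}=S_{i,t}(b_{i,t-1}+\hat h_{i,t}-v_{i,t}),\qquad\forall i,t.\end{aligned}$$

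The problem GAoI of [1] is the case of one ideal, initially full battery with $P_t=[0,\beta]$. Its harvesting variables can be eliminated, because storing as much as possible never makes an allocation infeasible.

### C. Online Scenario and Challenges

An online algorithm knows $\theta$, $\kappa$, the $L_i$, and the initial charges, but not $T$. It sees the data of epoch $t$ and then commits to $v_t$. It is *$\alpha$-competitive* if $OPT\le\alpha\,\mathbb E[ALG]$ on every input of load at most $\kappa$.

Two difficulties arise. First, the prices in [3], [4] are functions of the remaining inventory, which also certifies how much value has been earned. After harvesting and overflow, the charge no longer carries this information. Second, a bound on the load helps only if the algorithm spreads the channel among sources, which conflicts with serving the most valuable ones.

## IV. Online Algorithm and Performance Analysis

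### A. Overview of the Algorithm Design

CR-Share simulates a family of full-size *virtual batteries* for each source, indexed by $y\in[0,1]$. Each receives every energy arrival, and battery $y$ asks a fixed price $F(y)$ for its energy. The real source spends the average of what its virtual batteries spend. This is a fractional counterpart of the random ranks in [13], [3]. In each epoch, a virtual battery is either idle or spends all that it can. This makes it comparable with the offline battery, however often either one overflows.

To exploit the load bound, CR-Share reserves a fraction $\lambda$ of the channel and divides it in proportion to the rate limits. It assigns the rest by price. One constant $\lambda$, depending only on $\theta$ and $\kappa$, turns out to be optimal.

### B. Determining the Optimal Competitive Ratio

A *profile* is a finite, possibly empty sequence $\sigma=(\sigma_1,\dots,\sigma_k)$ in $[0,1]$. Put

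$$Q_j=\prod_{r=1}^{j}(1-\sigma_r),\qquad Q=Q_k,\qquad\omega_j=Q_{j-1}-Q,$$

where $Q_0=1$. For $\lambda\in[0,1]$, let $s_\lambda(x)=\lambda\rho+(1-\lambda)x$ and

$$M(\sigma)=1+Q\ell,\qquad D_\lambda(\sigma)=Q+\sum_{j=1}^k s_\lambda(\sigma_j)\,\omega_j.$$

Define

$$\Gamma(\theta,\kappa)=\min_{0\le\lambda\le1}\ \sup_\sigma\ \frac{M(\sigma)}{D_\lambda(\sigma)},\tag{2}$$

where a zero denominator gives $+\infty$. The supremum is lower semicontinuous in $\lambda$, so the minimum is attained. The empty profile gives $\Gamma\ge\ell+1$. Since $\sum_j\sigma_jQ_{j-1}=1-Q$, we have

$$D_0(\sigma)=1-Q\sum_j\sigma_j\ \ge\ 1+Q\ln Q\ \ge\ 1-1/e,\tag{3}$$

with $0\ln0=0$. Hence $\Gamma$ is finite.

**Theorem 1.** *Let $\theta\ge1$ and $\kappa\in[1,\infty]$, and consider MAoI with load at most $\kappa$.*

*(i) There is a deterministic $\Gamma(\theta,\kappa)$-competitive algorithm for any number of sources.*

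*(ii) For every $\alpha<\Gamma(\theta,\kappa)$, there is a number of sources for which no deterministic or randomized algorithm is $\alpha$-competitive. This holds already for linear values, ideal unit batteries, and at most one airtime constraint per epoch.*

The proofs are in Appendices A and B. To interpret (2), picture a group of sources, of which a random fraction $\sigma_j$ is retired after round $j$. The fraction $Q$ that survives then sees rising values. The offline solution earns $M$ per source. A source's channel share in round $j$ is $s_\lambda(\sigma_j)$, and $\omega_j$ is the fraction of sources that are present in that round but will be retired. Thus $D_\lambda$ counts the online value from the survivors and from the retired sources.

The formula can be evaluated in several ranges.

**Proposition 2.**

*(a) $\Gamma(\theta,\kappa)=\ln\theta+1$ if and only if $\kappa\le\ln\theta+1$.*

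*(b) If $\kappa$ is finite and $\frac{\kappa(2\kappa-3)}{3\kappa-1}\le\ln\theta<\kappa-1$, then*

$$\Gamma(\theta,\kappa)=\frac{\kappa^2+\kappa(\kappa-1)\ln\theta}{\kappa^2-\kappa+1}.\tag{4}$$

*(c) $\Gamma(\theta,\infty)=\gamma(\theta)$.*

*(d) $\Gamma(\theta,\kappa)<\gamma(\theta)$ for every finite $\kappa$.*

**Corollary 3.** *For MAoI with $N$ sources and no assumption on the load, the ratio $\Gamma(\theta,N)$ is achievable. It is optimal among all online algorithms if $\ln\theta\ge N(2N-3)/(3N-1)$. The ratio $\ln\theta+1$ is achievable if and only if $N\le\ln\theta+1$.*

Both are proved in Appendix C.

### C. Algorithm CR-Share

Fix a minimizer $\lambda$ of (2), and write $\alpha=\Gamma(\theta,\kappa)$ and $s=s_\lambda$. For $r\ge0$, define

$$f(r)=\inf_\sigma\Big\{Qr+\sum_j s(\sigma_j)\omega_j\Big\}.$$

This is an infimum of nonnegative affine functions with slopes in $[0,1]$, one of which is $r$. So $f$ is concave, nondecreasing, and 1-Lipschitz, with $f(0)=0$. The inequalities $\alpha D_\lambda\ge M$ say that $f(1-\ell/\alpha)\ge1/\alpha$. Let $m\in(0,1-\ell/\alpha]$ be the least number with $f(m)=1/\alpha$. The price function is

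$$F(y)=\begin{cases}1-\alpha f(m-y),&0\le y\le m,\\ e^{\alpha(y-m)},&m\le y\le1.\end{cases}$$

Lemma 5 shows that $F$ is strictly increasing, with $F(0)=0$ and $F(1)\ge\theta$. The virtual charges start at $\tilde b_{i,0}(y)=b_{i,0}$.

**Algorithm 1: CR-Share, epoch $t$**

1. For each source, let $c_i(y)=\min\{\beta_{i,t},\ \tilde b_{i,t-1}(y)+\hat h_{i,t}\}$ and
$$H_i(\pi)=\int_0^1(\pi-F(y))^+c_i(y)\,dy,\qquad K_i(v)=\max_{0\le\pi\le\theta+1}\{\pi v-H_i(\pi)\}.$$
2. Output a maximizer $v_t$ of $g_t(v)-\sum_iK_i(v_i)$ over the set $P_t^\lambda=\lambda\rho B_t+(1-\lambda)P_t$.
3. Choose $\pi_i\in\partial K_i(v_{i,t})$ such that $v_t$ maximizes $\langle\nabla g_t(v_t)-\pi,\cdot\rangle$ over $P^\lambda_t$.
4. Set $z_{i,t}=F^{-1}(\min\{\pi_i,F(1)\})$ and $u_{i,t}(y)=c_i(y)\mathbf 1[y\le z_{i,t}]$.
5. Set $\tilde b_{i,t}(y)=S_{i,t}\big(\tilde b_{i,t-1}(y)+\hat h_{i,t}-u_{i,t}(y)\big)$.

Here $K_i(v)$ is the cost of buying $v$ units from the cheapest virtual batteries, and any shortfall is charged the prohibitive price $\theta+1$. Each $\tilde b_{i,t}$ is a step function with at most $t$ breakpoints. Given $F$, the algorithm therefore stores finitely many numbers and solves one $N$-dimensional convex program per epoch.

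**Theorem 4.** *On inputs of load at most $\kappa$, CR-Share is well defined, feasible, and $\Gamma(\theta,\kappa)$-competitive.*

**Remark.** The surplus-spending idea of CR-Reserve [1] carries over. The real sources may use any feasible $v'_t\ge v_t$ that leaves $b_{i,t}\ge\int_0^1\tilde b_{i,t}(y)\,dy$ for all $i$. This preserves the invariant of Lemma 6 and cannot decrease the value.

## V. Performance Evaluation

Table II evaluates the worst-case guarantees from their formulas; it is not a simulation. The earlier bounds assume that nothing is harvested. Ours allow arbitrary arrivals, and by Corollary 3 they are optimal in each row.

TABLE II: Guaranteed competitive ratios, to two decimals.

| $\theta$ | $N$ | Lin et al. [2] | Ma and Simchi-Levi [3] | CR-Share |
|---|---|---|---|---|
| 2 | 2 | 2.24 | 2.06 | 1.80 |
| 4 | 3 | 2.92 | 2.64 | 2.47 |
| 10 | 4 | 3.83 | 3.48 | 3.36 |

## VI. Conclusion

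We determined the optimal competitive ratio of multi-source AoI optimization for every value spread and every channel load. The lower bound uses no energy arrivals. Hence, at a given load, harvesting, overflow, and leakage do not raise the optimal ratio.

We have not determined the optimum for a fixed $N$ when $\ln\theta<N(2N-3)/(3N-1)$. There, $\Gamma(\theta,N)$ is only an upper bound. Indivisible updates, and ages that carry over between epochs, also remain to be studied.

## Appendix

### A. The Upper Bound

We first establish the properties of the price function.

**Lemma 5.** *$F$ is Lipschitz, convex, and strictly increasing, with $F(0)=0$, $F(1)\ge\theta$, and*

$$F'(y)\le\alpha\max\{1,F(y)\}\quad\text{for almost every }y.\tag{5}$$

*If $x\in[0,1]$, $s(x)\le z\le1$, and $p\ge\max\{1,F(z)\}$, then*

$$F(z)-F(z-s(x))+x\,(p-F(z))\le\alpha p\,s(x).\tag{6}$$

*Proof.* A concave nondecreasing function that is constant on an interval stays constant afterwards. By the minimality of $m$, $f$ is therefore strictly increasing on $[0,m]$. So on $[0,m]$, $F$ is strictly increasing and convex with slope at most $\alpha$, and $F(m)=1$. On $[m,1]$, we have $F'=\alpha F\ge\alpha$. Also $F(0)=1-\alpha f(m)=0$ and $\alpha(1-m)\ge\ell$. This proves the first sentence.

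Prepend $x$ to a profile $\sigma$. The affine function of the new profile, evaluated at $r+s(x)$, equals

$$(1-x)Q\,(r+s(x))+s(x)\big(1-(1-x)Q\big)+(1-x)\sum_js(\sigma_j)\omega_j=s(x)+(1-x)\Big(Qr+\sum_js(\sigma_j)\omega_j\Big).$$

Taking the infimum over $\sigma$ gives

$$f(r+s(x))\le s(x)+(1-x)f(r).\tag{7}$$

The profile $(1)$ gives $\alpha s(1)\ge1$, so $\alpha s(x)\ge\alpha x\,s(1)\ge x$. It thus suffices to prove (6) for $p=\max\{1,F(z)\}$. If $z\ge m$, then $p=F(z)$, and (6) follows from (5). If $z<m$, then $p=1$. With $r=m-z$, the left side of (6) is $\alpha[f(r+s(x))-(1-x)f(r)]$, and (7) applies. □

When the epoch is fixed, we drop the index $t$ and write $p=\nabla g(v)$ and $w=p-\pi$.

**Lemma 6.** *Step 3 can be carried out, and $v_i=\int_0^1u_i(y)\,dy$. The output is feasible, and $b_{i,t}\ge\int_0^1\tilde b_{i,t}(y)\,dy$ for all $i,t$.*

*Proof.* The set $P^\lambda$ is compact, convex, and downward closed. It lies in $P$, because $\rho B\subseteq P$ and $P$ is convex. Each $K_i$ is finite and convex on $\mathbb R$. By first-order optimality, $v$ maximizes $\langle p,v'\rangle-\sum_iK_i(v'_i)$ over $v'\in P^\lambda$. The subdifferential sum rule [17, Thm. 23.8] then supplies $\pi$ as in Step 3. Since $P^\lambda$ is downward closed,

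$$w_i<0\ \Longrightarrow\ v_i=0.\tag{8}$$

By conjugacy [17, Thm. 23.5], $\pi_i$ maximizes $\pi v_i-H_i(\pi)$ over $[0,\theta+1]$. As $F$ is strictly increasing, $H_i$ is differentiable, and $H_i'(\pi_i)=\int_0^{z_i}c_i=\int_0^1u_i$. We check that $v_i=H_i'(\pi_i)$.

- If $\pi_i$ is interior, this is the first-order condition.
- If $\pi_i=0$, then $0\le v_i\le H_i'(0)=0$.
- If $\pi_i=\theta+1$, then $0\le H_i'(\pi_i)\le v_i$, and $v_i=0$ by (8).

Now suppose that $b_{i,t-1}\ge\int\tilde b_{i,t-1}$, which holds for $t=1$. Then $v_{i,t}=\int u_{i,t}\le b_{i,t-1}+\hat h_{i,t}$. Monotonicity and Jensen's inequality give

$$b_{i,t}\ge S_{i,t}\Big(\int_0^1\big(\tilde b_{i,t-1}(y)+\hat h_{i,t}-u_{i,t}(y)\big)dy\Big)\ge\int_0^1\tilde b_{i,t}(y)\,dy.\qquad\square$$

The next lemma compares the virtual batteries with the offline battery.

**Lemma 7.** *For every feasible solution $v^*$ of MAoI and every source $i$,*

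$$\sum_tF(z_{i,t})\,v^*_{i,t}\le\sum_t\int_0^1F'(y)\,u_{i,t}(y)\,dy.$$

*Proof.* Fix $i$ and $y$, and drop them from the notation. Let $b_t^*$ be the charge under $v^*$, and let $\Delta_t=(b^*_t-\tilde b_t)^+$. Put $e^*=b^*_{t-1}+\hat h_t$ and $e=\tilde b_{t-1}+\hat h_t$, so that $e^*-e\le\Delta_{t-1}$. Since $S_t$ is nondecreasing and 1-Lipschitz,

$$\Delta_t\le(e^*-v_t^*-e+u_t)^+.$$

There are three cases.

- If $y>z_t$, then $u_t=0$ and $\Delta_t\le\Delta_{t-1}$.
- If $y\le z_t$ and $u_t=\beta_t$, then $u_t\ge v^*_t$, so $\Delta_t\le\Delta_{t-1}+u_t-v_t^*$.
- If $y\le z_t$ and $u_t=e$, the expression in parentheses equals $e^*-v_t^*\ge0$. We may drop the positive part, and again $\Delta_t\le\Delta_{t-1}+u_t-v^*_t$.

Summing over $t$, with $\Delta_0=0\le\Delta_T$, gives $\sum_t\mathbf 1[y\le z_t]\,v_t^*\le\sum_tu_t(y)$. Multiply by $F'(y)\ge0$ and integrate, using $F(0)=0$. □

It remains to account for the channel within one epoch.

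**Lemma 8.** *In each epoch, every $v^*\in P$ satisfies*

$$g(v^*)-\sum_iF(z_i)v_i^*+\sum_i\int_0^1F'u_i\le\alpha\,g(v).$$

*Proof.* Write $v=\lambda\rho\,\xi+(1-\lambda)x$ with $\xi\in B$ and $x\in P$. By Step 3, we may assume that $\xi$ and $x$ maximize $\langle w,\cdot\rangle$ over $B$ and $P$, respectively. This is forced for a summand with a positive coefficient, and a summand with coefficient zero can be chosen freely. Let $I=\{i:w_i>0\}$. Then $\xi_i=\beta_i$ for $i\in I$.

Recall that $p_i\le\theta\le F(1)$. Hence $p_i-F(z_i)=w_i$ whenever $w_i\ge0$, and $p_i-F(z_i)\le0$ for $i\notin I$. Setting the coordinates of $v^*$ outside $I$ to zero gives a point of $P$. Therefore

$$\sum_i(p_i-F(z_i))v_i^*\le\sum_{i\in I}w_iv_i^*\le\langle w,x\rangle\le\sum_{i\in I}w_ix_i.\tag{9}$$

We claim that every source satisfies

$$\int_0^1F'u_i+\mathbf 1[i\in I]\,w_ix_i\le\alpha p_iv_i.\tag{10}$$

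If $\beta_i=0$, or if $i\notin I$ and $v_i=0$, both sides vanish.

If $i\notin I$ and $v_i>0$, then $w_i=0$ by (8), so $F(z_i)=p_i\ge1$. By (5), $F'\le\alpha p_i$ almost everywhere on $[0,z_i]$, and (10) follows.

Finally, let $i\in I$ and $\beta_i>0$. Then $v_i=\beta_i\bar s$, where $\bar s=s(x_i/\beta_i)$. The function $u_i$ takes values in $[0,\beta_i]$, vanishes beyond $z_i$, and has integral $\beta_i\bar s$. Thus $\bar s\le z_i$. Since $F'$ is nondecreasing,

$$\int_0^1F'u_i\le\beta_i\big(F(z_i)-F(z_i-\bar s)\big).$$

Applying (6) at $(x_i/\beta_i,z_i,p_i)$ and multiplying by $\beta_i$ proves (10).

Together, (9) and (10) give

$$\langle p,v^*\rangle-\sum_iF(z_i)v_i^*+\sum_i\int_0^1F'u_i\le\alpha\langle p,v\rangle.$$

Let $G=g(v)-\langle p,v\rangle$. Concavity gives $G\ge g(0)=0$ and $g(v^*)\le G+\langle p,v^*\rangle$. The left side in the lemma is therefore at most $G+\alpha\langle p,v\rangle\le\alpha g(v)$. □

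*Proof of Theorem 4 and Theorem 1(i).* Lemma 6 shows that the algorithm is well defined and feasible. Sum Lemma 8 over the epochs, with $v^*$ an offline optimum, and apply Lemma 7 to each source. This yields $OPT\le\alpha\cdot ALG$. □

### B. The Lower Bound

*Proof of Theorem 1(ii).* Fix $0<\alpha<\Gamma(\theta,\kappa)$.

**A mixture of profiles.** For each $\lambda$, some profile has $M-\alpha D_\lambda>0$. By continuity, we may take its entries to be rational and in $(0,1)$. By compactness, finitely many such profiles serve all $\lambda\in[0,1]$.

Since $D_\lambda=(1-\lambda)D_0+\lambda D_1$, the minimax theorem for matrix games gives a distribution $\mu$ on these profiles with $\mathbb E_\mu[M-\alpha D_\lambda]>0$ for both $\lambda=0$ and $\lambda=1$. We may take $\mu$ to be rational. Set

$$\bar Q=\mathbb E_\mu Q,\qquad A=\mathbb E_\mu\sum_j\sigma_j\omega_j,\qquad W=\mathbb E_\mu\sum_j\omega_j,\qquad\Lambda=\max\{A,\rho W\}.$$

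The two inequalities become

$$1+\bar Q\ell>\alpha(\bar Q+\Lambda).\tag{11}$$

Choose a positive integer $n$ such that all the numbers $n\mu(\sigma)Q_j(\sigma)$, $j\ge0$, are integers. Let $\bar k\ge1$ bound the lengths of the profiles, and let $J$ and $d$ be large integers. We build a random input with $Jn$ sources. Each has a full, ideal unit battery and receives no energy. In any epoch, a source has rate limit 1 if it is *active* and 0 otherwise.

**Stage 1.** This stage has $J+\bar k-1$ epochs, each with value $\sum_iv_i$. For each $t\in[J]$ and each profile $\sigma$, a cohort of $n\mu(\sigma)$ sources starts at epoch $t$.

Round $j$ of the cohort takes place in epoch $t+j-1$, for $j$ from 1 to the length of $\sigma$. In that round, its $n\mu(\sigma)Q_{j-1}$ remaining members are active. Afterwards, a uniformly random subset containing a fraction $\sigma_j$ of them is *retired* and is never active again. These choices use independent randomness. The members left after the last round are *survivors*, and they are inactive until Stage 2.

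An active source in round $j$ of its cohort has airtime weight $a_i=\omega_j/Q_{j-1}$. The channel constraint is

$$\sum_{i\text{ active}}a_iv_i\le n\Lambda.\tag{12}$$

Each pair $(\sigma,j)$ occurs at most once in an epoch. So the active weights sum to at most $nW$. As $\rho W\le\Lambda$, the load is at most $\kappa$.

**Stage 2.** All $Jn\bar Q$ survivors are active, and $P_t=B_t$. Let $p_r=\theta^{r/d}$. Draw $X\in\{0,\dots,d\}$ independently of Stage 1, with $\Pr[X\ge r]=1/p_r$. The stage has one epoch of value $p_r\sum_iv_i$ for each $r=0,\dots,X$. We have $\mathbb E\,p_X=1+\ell_d$, where $\ell_d=d(1-\theta^{-1/d})$ tends to $\ell$ as $d\to\infty$.

**Offline value.** Let each retired source spend its unit in its last active epoch. This uses airtime at most $n\,\mathbb E_\mu\sum_j\sigma_j\omega_j=nA$ per epoch, so (12) holds. Let each survivor spend its unit in the final epoch. Then

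$$\mathbb E[OPT]\ge Jn(1+\bar Q\ell_d).$$

**Online value.** Consider a deterministic algorithm. Given all that it has seen, an active source in round $j$ is eventually retired with probability $1-Q/Q_{j-1}$. This is exactly its weight $a_i$. By (12), the expected energy spent in one epoch by sources that are eventually retired is at most $n\Lambda$.

Now condition on Stage 1 and fix a survivor. Suppose that it spent $x$ in Stage 1, and that it spends $x_r$ in step $r$ of Stage 2 if that step is reached. Its expected value is $x+\sum_r\Pr[X\ge r]\,p_rx_r=x+\sum_rx_r\le1$. Hence

$$\mathbb E[ALG]\le(J+\bar k-1)\,n\Lambda+Jn\bar Q.$$

By averaging, this also holds for randomized algorithms. Every competitive ratio is therefore at least

$$\frac{1+\bar Q\ell_d}{\bar Q+\Lambda\,(J+\bar k-1)/J}.\tag{13}$$

By (11), this exceeds $\alpha$ for large $J$ and $d$. □

### C. Evaluating the Ratio

*Proof of Proposition 2.* Let $q=1-\rho$. For finite $\kappa$, the profile $(\rho)$ has $D_\lambda=q+\rho^2$ for every $\lambda$. Hence

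$$\Gamma\ge\alpha_1:=\frac{1+q\ell}{q+\rho^2},$$

and $\alpha_1$ is the right side of (4). A direct calculation gives

$$\alpha_1-(\ell+1)=\frac{\kappa-1-\ell}{\kappa^2-\kappa+1}.\tag{14}$$

**(a)** Every profile has $D_1\ge Q+\rho(1-Q)$ and $M=Q(\ell+1)+(1-Q)$. So $\Gamma\le\max\{\ell+1,\kappa\}$, which proves sufficiency. Necessity follows from (14) for finite $\kappa$. It extends to $\kappa=\infty$ because $\Gamma$ is nondecreasing in $\kappa$.

**(b)** Put

$$\nu=\frac{\kappa(\kappa-1-\ell)}{\kappa+(\kappa-1)\ell},\qquad\lambda=1-\nu.$$

The hypothesis says that $0<\nu\le1/2$, so $\lambda\ge\nu$. Also $\alpha_1\rho(1+\nu q)=1$. We must show that $\alpha_1D_\lambda\ge M$ for every profile.

For the one-entry profile $(1-Q)$, we have

$$\alpha_1D_\lambda-M=\alpha_1\big(Q+\lambda\rho(1-Q)+\nu(1-Q)^2\big)-1-Q\ell=\alpha_1\nu(q-Q)^2.\tag{15}$$

Indeed, the two quadratics have the same leading coefficient, and both vanish at $Q=q>0$. They agree at $Q=0$ because $\alpha_1(\rho+\nu q)-1=\alpha_1\nu q^2$.

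Now take any profile. We may assume that $k\ge1$, since the empty profile has the same $M$ and $D_\lambda$ as $(0)$. By continuity, we may also assume that $Q>0$. Let $y_j=Q/Q_j$, so that $Q=y_0\le\dots\le y_k=1$ and $\sigma_j=(y_j-y_{j-1})/y_j$. Then

$$\sum_j\sigma_j=1-Q+\sum_{j=1}^{k-1}(y_j-y_{j-1})\Big(\frac1{y_j}-1\Big),\qquad\sum_j\omega_j=1-Q+Q\sum_{j=1}^{k-1}\Big(\frac1{y_j}-1\Big).$$

Using the identity in (3), and then $Q\le y_j$ and $\lambda\ge\nu$, we obtain

$$\begin{aligned}D_\lambda\big((1-Q)\big)-D_\lambda(\sigma)&=\sum_{j=1}^{k-1}\frac{Q}{y_j}(1-y_j)\big(\nu(y_j-y_{j-1})-\lambda\rho\big)\\&\le\nu\sum_{j=1}^{k-1}(1-y_j)(y_j-y_{j-1}-\rho)^+.\end{aligned}$$

A nonzero term of the last sum has $y_j>Q+\rho$, and hence $1-y_j<q-Q$. If there is such a term, the positive parts add up to at most $1-Q-\rho=q-Q$. So the last expression is at most $\nu(q-Q)^2$. With (15), this gives $\alpha_1D_\lambda(\sigma)\ge M(\sigma)$.

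**(c)** Write $\gamma=\gamma(\theta)$, and let $\chi(Q)=\gamma(1+Q\ln Q)-1-Q\ell$ on $[0,1]$. This function is strictly convex. By (1), its minimizer is $Q^*=e^{\ell/\gamma-1}=1-1/\gamma$, and its minimum is $\gamma-1-\gamma Q^*=0$. From (3) and $-\ln(1-x)\ge x+x^2/2$,

$$\gamma D_0-M\ge\chi(Q)+\frac{\gamma Q}{2}\sum_j\sigma_j^2\ge0.\tag{16}$$

So $\Gamma\le\gamma$. Conversely, if $\rho=0$, then $D_\lambda\le D_0$ for all $\lambda$. Profiles with $k$ equal entries and $Q=Q^*$ have $\sum_j\sigma_j\to-\ln Q^*$ as $k\to\infty$. Along them, $M/D_0\to\gamma$.

**(d)** Let $\rho>0$, and fix $0<Q^-<Q^*<Q^+<1$. Call a profile *fine* if $Q\in[Q^-,Q^+]$ and all its entries are at most $\rho/2$. By (16), there is an $\varepsilon\in(0,1]$ such that all other profiles have $\gamma D_0-M\ge\varepsilon$. Take $\lambda=\varepsilon/(2\gamma)$. Since $D_\lambda\ge(1-\lambda)D_0\ge D_0-\lambda$, those profiles satisfy $\gamma D_\lambda-M\ge\varepsilon/2$.

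A fine profile is nonempty and has $\omega_1=1-Q$, so

$$D_\lambda-D_0=\lambda\sum_j(\rho-\sigma_j)\omega_j\ge\lambda\rho(1-Q^+)/2.$$

With (16), this shows that some $\varepsilon'>0$ satisfies $\gamma D_\lambda\ge M+\varepsilon'$ for all profiles. As $M\le\ell+1$, we conclude that $\Gamma\le\gamma/(1+\varepsilon'/(\ell+1))<\gamma$. □

*Proof of Corollary 3.* In each epoch, replace $\beta_{i,t}$ by $\max\{v_i:v\in P_t\}$. This leaves the feasible set unchanged. By downward closure, each source can now transmit alone at its rate limit. By convexity, $\beta_t/N\in P_t$. Theorem 4 thus gives the ratio $\Gamma(\theta,N)$.

For the lower bounds, use the construction of Appendix B with $J=\bar k=1$ and $n=N$, which has exactly $N$ sources. The derivation of (13) did not use (11), so it applies to any $\mu$ that meets the integrality condition. Let $d\to\infty$. The empty profile gives the lower bound $\ell+1$. For $N\ge2$, the profile $(1/N)$ has $\Lambda=1/N^2$ and gives the lower bound $\alpha_1$ at $\kappa=N$. The remaining claims follow from Proposition 2(a), Proposition 2(b), and (14). □
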